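# Causal Fairness Constraints and their Consequences when Stakeholders Disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal fairness constraints are known to yield strongly Pareto dominated decisions for almost every population. That result assumes that all stakeholders rank the members of each group identically, and that their utilities do not change with the distribution of outcomes. We remove both assumptions and determine exactly how much disagreement the conclusion tolerates. Take any $k$ stakeholders whose preferences satisfy a mild condition on ties. We show that, for almost every distribution, every feasible fair policy on which the fairness criterion imposes at least $k$ equations is strongly Pareto dominated. Conversely, if stakeholders in general position outnumber the equations, the conclusion fails on an open set of distributions. The theorem covers counterfactual equalized odds, conditional principal fairness and path-specific fairness, with no finiteness assumption on the conditioning covariates. It also covers counterfactual predictive parity, which the earlier theorem leaves out.

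## 1 Introduction

Suppose a college asks its admissions committee to adopt a formal standard of fairness. One member of the committee cares about graduation rates, a second about research promise, and a third about public service. They disagree about which applicants to admit, even among applicants of the same race. Could they still agree that every policy meeting the standard should be replaced by one that all of them prefer?

Nilforoshan et al. (2022) answered this question for a much more harmonious committee. They showed that, for almost every distribution, policies satisfying any of three causal fairness criteria are strongly Pareto dominated. Corbett-Davies et al. (2023) carried the analysis over to non-causal criteria. To our knowledge these are the strongest results of their kind. Related work describes the optimal trade-off between fairness and other goals in a given population (Hardt et al., 2016; Liang et al., 2021; Wilms and Heitz, 2026).

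The theorem of Nilforoshan et al. has three restrictions. First, utilities must be *consistent modulo $\alpha$*: they must have the same signs and induce the same ranking within each group. Second, utilities are held fixed while the distribution varies. This excludes the utility in their own admissions example, which involves the probability of graduation and so moves with the distribution. Third, the conditioning covariates must take finitely many values, which excludes counterfactual fairness with continuous covariates.

We lift all three restrictions. After reviewing the criteria in Section 2, we introduce in Section 3 a dimension $p$ that measures disagreement. For $k$ arbitrary stakeholders one can take $p=k-1$, and for consistent utilities over $g$ groups one can take $p=g-1$. In Section 4 we count the number $m$ of equations that a criterion imposes, and prove that fair policies are almost always dominated when $p<m$. We then show that this inequality is sharp. For example, with two groups and a binary outcome, two stakeholders almost always agree to abandon any nonzero policy satisfying counterfactual equalized odds, whereas three need not.

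## 2 Causal Fairness and Stakeholder Preferences

### 2.1 Problem Setup

We use the framework of Nilforoshan et al. (2022). An applicant has covariates $X$ in a Borel subset $\mathcal X$ of a Euclidean space. The applicant belongs to a group $A=\alpha(X)$ in a finite set $\mathcal A$ of size $g\ge2$, and to a stratum $W=\omega(X)$ in a Borel subset $\mathcal W$ of a Euclidean space. The potential outcomes $Y(0),Y(1)$ lie in a Borel set $\mathcal Y\subseteq\mathbb R$ with $|\mathcal Y|\ge2$. All functions are Borel.

A *policy* is a function $d:\mathcal X\to[0,1]$. It produces the decision $D=\mathbb 1_{U\le d(X)}$, where $U$ is an independent uniform variable. Given a budget $0<b<1$, the policy is *feasible* if $\mathbb E[d(X)]\le b$.

### 2.2 Fairness Criteria

Throughout, we fix one of the following criteria and call a policy *fair* if it satisfies that criterion.

- *Counterfactual equalized odds* (Coston et al., 2020): $D\perp A\mid Y(1)$.
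- *Conditional principal fairness* (Imai and Jiang, 2020): $D\perp A\mid Y(0),Y(1),W$.
- *Counterfactual predictive parity* (Coston et al., 2020): $Y(1)\perp A\mid D=0$.
- *Path-specific fairness* (Nabi and Shpitser, 2018; Chiappa, 2019): $\mathbb E[d(X_a)\mid W]=\mathbb E[d(X)\mid W]$ for all $a\in\mathcal A$.

Here $X_a$ denotes the applicant's covariates when group membership is set to $a$ along a designated collection of causal paths. Taking all paths and $W=X$ gives counterfactual fairness (Kusner et al., 2017).

For the first three criteria, a *distribution* means a law of $(X,S)$, with $S$ taking values in a set $\mathcal S$. For conditional principal fairness, $S=(Y(0),Y(1))$. For the other two, $S=Y(1)$ and we take $W$ to be constant. For path-specific fairness, a distribution means a law of $(A,(X_a)_{a\in\mathcal A})$, where $X=X_A$. Such a distribution has *overlap* if the law of each $X_a$ is absolutely continuous with respect to the law of $X$.

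### 2.3 Payoffs and Pareto Dominance

A *payoff* is a bounded function $v(X,S)$. It is a *covariate payoff* if it depends on $X$ alone. For path-specific fairness, whose distributions include no outcomes, all payoffs are covariate payoffs.

Under a distribution $\mu$, a stakeholder with payoff $v$ has the utility $\mathbb E_\mu[v\mid X=x]$ for admitting an applicant with covariates $x$. The fixed utilities of earlier work are covariate payoffs. The admissions utilities of Nilforoshan et al. instead come from the payoffs

$$v=Y(1)+\lambda\,\mathbb 1_{A=a_1},\qquad \lambda\ge0, \tag{1}$$

where $Y(1)\in\{0,1\}$ indicates graduation and $a_1$ is an underrepresented group.

**Definition 1.** Given a set $\mathcal U$ of payoffs, a policy $d$ is *strongly Pareto dominated* if some feasible $d'$ satisfies $\mathbb E[d'(X)v]>\mathbb E[d(X)v]$ for all $v\in\mathcal U$. Otherwise $d$ is *undominated*.

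## 3 Measuring Disagreement

We measure disagreement by the number of parameters needed to describe the undominated policies. Given payoffs $v_0,\dots,v_p$ and $\theta=(\lambda,t)\in\mathbb R^p\times\mathbb R$, write

$$v_\theta=v_0+\sum_{i=1}^p\lambda_iv_i-t,\qquad r_{\theta,\mu}(x)=\mathbb E_\mu[v_\theta\mid X=x].$$

For covariate payoffs we always use the version $r_{\theta,\mu}=v_\theta$.

**Definition 2.** The payoffs $v_0,\dots,v_p$ and a Borel set $\Lambda\subseteq\mathbb R^p$ form a *frame of dimension $p$* for $\mathcal U$ if, under every $\mu$, each feasible undominated policy $d$ admits some $\theta=(\lambda,t)\in\Lambda\times\mathbb R$ such that:

1. almost surely, $d=1$ where $r_{\theta,\mu}>0$ and $d=0$ where $r_{\theta,\mu}<0$;
2. either $t=0$ or $\mathbb E_\mu[d(X)]=b$.

**Proposition 1.**

1. *Any $k$ payoffs have a frame of dimension $k-1$, in which $v_\theta+t$ ranges over their convex combinations.*
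2. *Suppose there is a payoff $v_0$ such that, under every distribution, the utility of each $v\in\mathcal U$ ranks the members of each group as $r=\mathbb E[v_0\mid X]$ does, is positive where $r>0$, and is negative where $r<0$. Then $v_0$ and the indicators of $g-1$ of the groups, with $\Lambda=\mathbb R^{g-1}$, form a frame of dimension $g-1$.*

The proof is in Appendix A. The second part applies to every family that is consistent modulo $\alpha$, where it is essentially the threshold characterization of Nilforoshan et al. It also applies to the family (1).

## 4 The Structure of Fair Policies under Disagreement

### 4.1 Families of Distributions

We begin with a *reference distribution* $\rho$, which specifies the kinds of applicant that can occur. Its covariate law $\rho_X$ is atomless and gives every group positive probability. For conditional principal fairness we also require $\rho(A=a\mid W)>0$ almost surely, for all $a$.

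For the first three criteria, $\rho=\rho_X\otimes\sigma$, where $\sigma$ is any law on $\mathcal S$. For path-specific fairness, we draw $X\sim\rho_X$ and then draw $X_a\sim\rho_a$ independently for each $a\ne A$. Here $\rho_a$ may be either $\rho_X$ or $\rho_X(\cdot\mid A=a)$, the latter being the natural choice for counterfactual fairness. Only the null sets of $\rho$ matter, so its product form imposes no independence on the populations we study.

**Definition 3.** A frame is *regular* if, for each $\theta\in\Lambda\times\mathbb R$, we have $\rho(v_\theta=0\mid X)<1$ almost surely.

For covariate payoffs, regularity says that each $v_\theta(X)$ has no atoms. It plays the role of the assumption of Nilforoshan et al. that distributions are *$\mathcal U$-fine*, meaning that each utility has a density. For the family (1), regularity is automatic once $\sigma$ charges both outcomes.

**Definition 4.** Let $\mathbf P(\rho)$ be the set of distributions absolutely continuous with respect to $\rho$. A set $\mathbf Q$ of distributions is *admissible* in either of the following cases.

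- **(M1)** $\mathbf Q=\mathbf P(\rho)$.
- **(M2)** The frame consists of covariate payoffs, and $\mathbf Q\supseteq\mathbf P(\rho)$ is convex and closed in total variation. Moreover, for all $\mu\in\mathbf Q$ and $\theta\in\Lambda\times\mathbb R$, the law of $(A,W,\operatorname{sign}v_\theta(X))$ under $\mu$ is absolutely continuous with respect to its law under $\rho$. For path-specific fairness, this last property is required instead of each of the variables $\operatorname{sign}v_\theta(X)$ and $\operatorname{sign}v_\theta(X_a)$.

Case (M1) is the usual model of all densities. Case (M2) includes the space of all $\mathcal U$-fine distributions used in earlier work. As in that work, *almost every* $\mu\in\mathbf Q$ means every $\mu$ outside a set that is shy in $\mathbf Q$ (Hunt et al., 1992; Anderson and Zame, 2001). Appendix B recalls the definition.

### 4.2 Generic Pareto Dominance

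We next count the equations that fairness imposes on a feasible policy. For a measure $\kappa$, let $\#\kappa\in\{0,1,\dots,\infty\}$ be the supremum of the number of disjoint sets of positive measure. Put $n=\#\sigma$.

Under a given $\mu$, let $J(d)=\#\kappa$, where $\kappa$ is the law of $W$ restricted to $\{w:0<\mathbb E[D\mid W=w]<1\}$. This is the number of strata in which both decisions occur. Let $g_0(d)$ be the number of groups with $\Pr(A=a,D=0)>0$. We define $m(d)$ by the following table, with $0\cdot\infty=0$.

| Criterion | $m(d)$ | Full count $\bar m$ |
|---|---|---|
| Counterfactual equalized odds | $(g-1)n$ if $\mathbb E[D]>0$; otherwise $0$ | $(g-1)\lvert\mathcal Y\rvert$ |
| Conditional principal fairness | $(g-1)\,n\,J(d)$ | $(g-1)\lvert\mathcal Y\rvert^2\lvert\mathcal W\rvert$ |
| Counterfactual predictive parity | $(g_0(d)-1)(n-1)$ | $(g-1)(\lvert\mathcal Y\rvert-1)$ |
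| Path-specific fairness | $\sum_a\#\rho(W\in\cdot\,,A\ne a)$ if $\mathbb E[D]>0$; otherwise $0$ | $g\lvert\mathcal W\rvert$ |

The last column is the largest value of $m(d)$ when $\mathcal Y$ and $\mathcal W$ are finite and $\rho$ charges every combination of group, stratum and outcome.

**Theorem 1.** *Suppose $\mathcal U$ has a regular frame of dimension $p$, and $\mathbf Q$ is admissible. Then, for almost every $\mu\in\mathbf Q$, every feasible fair policy $d$ with $m(d)>p$ is strongly Pareto dominated. For path-specific fairness under (M2), the conclusion is asserted for those $\mu$ that have overlap.*

In particular, for any $k$ stakeholders with a regular frame, fair policies with $m(d)\ge k$ are almost always dominated. The same then holds for arbitrarily many stakeholders whose preferences are strictly increasing functions of $k$ aggregate quantities $\mathbb E[d(X)v]$. For counterfactual fairness, $m(d)=\infty$ whenever anyone is admitted, so $k$ can be any finite number.

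The proof, given in Appendix B, has three steps. First, undominated policies are threshold rules with $p+1$ parameters. By the packing bound of Haussler (1995), only $O(\varepsilon^{-(p+1)})$ of them can be distinguished at resolution $\varepsilon$, however irregular the population is. Second, fairness and a binding budget impose $m+1$ equations, and we build an $(m+1)$-dimensional perturbation of the population that moves them independently. A random perturbation then solves them with probability $O(\varepsilon^{m-p})$. This comparison of a covering exponent with the rank of a perturbation follows an idea of Sauer et al. (1991).

The third step deals with payoffs that depend on outcomes. In that case, perturbing the population changes the utilities, and hence the threshold rules themselves. We concentrate the perturbation on a tiny, randomly chosen set of covariates. The original population is unlikely to have much mass there, so the perturbation behaves like a separate cohort whose utilities we control.

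The theorem is stronger than its predecessor even for consistent utilities.

**Corollary 1.** *Let $\mathcal U$ be a set of covariate payoffs consistent modulo $\alpha$, and let $u\in\mathcal U$. Suppose that for each $a$, some $\mathcal U$-fine law of $X$ has $\Pr(u(X)>0,A=a)>0$. Let $\mathbf Q$ consist of all $\mathcal U$-fine distributions; for path-specific fairness, require each utility to have a joint density across the $X_a$. For almost every $\mu\in\mathbf Q$, a feasible fair policy is strongly Pareto dominated in each of the following cases.*

1. *The criterion is counterfactual equalized odds.*
2. *The criterion is conditional principal fairness, $\mathcal W$ is finite, and some $\mathcal U$-fine law charges every pair $(a,w)$. The only possible exception is the policy $\mathbb 1_{u>0}$, when it is almost surely a function of $W$.*
3. *The criterion is path-specific fairness, $\omega$ is arbitrary, and $\mu$ has overlap.*
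4. *The criterion is counterfactual predictive parity, $|\mathcal Y|\ge3$, and the policy rejects a positive fraction of every group.*

Parts 1–3 recover Theorem 1 of Nilforoshan et al., and part 3 adds both constant $W$ and $W=X$. The exception in part 2 and the overlap condition in part 3 do not appear in their statement. Appendix D shows that both are needed.

We also obtain the generic statement for the admissions example itself.

**Corollary 2.** *Let $\sigma$ be uniform on $\mathcal Y=\{0,1\}$. For almost every $\mu\in\mathbf P(\rho)$, every feasible policy satisfying counterfactual equalized odds is strongly Pareto dominated with respect to the utilities $\mathbb E_\mu[Y(1)\mid X=x]+\lambda\mathbb 1_{\alpha(x)=a_1}$, $\lambda\ge0$.*

### 4.3 Sharpness of the Bound

Suppose now that $\mathcal Y$ and $\mathcal W$ are finite, and that $\rho$ charges every combination of group, stratum and outcome. We say that covariate payoffs $u_1,\dots,u_k$ are in *general position* if their frame from Proposition 1(1) is regular and some nonempty open set $O\subseteq(0,\infty)^k$ lies in the support of $(u_1(X),\dots,u_k(X))$ under $\rho(\cdot\mid A=a,W=w)$ for every $(a,w)$. For instance, each applicant might have $k$ scores ranging freely over $[1,2]^k$, with each stakeholder valuing a different score.

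**Theorem 2.** *In this setting, let $u_1,\dots,u_k$ be in general position and let $\mathbf Q$ be admissible. If $k>\bar m$, then $\mathbf Q$ has a nonempty relatively open subset on which some feasible fair policy with $m(d)=\bar m$ maximizes a strictly positive combination of the $k$ payoffs. This policy is Pareto efficient, and in particular undominated.*

The proof is in Appendix C. Nonempty open sets are not shy. Hence, for every committee in general position, the conclusion of Theorem 1 holds for the policies with $m(d)=\bar m$ **if and only if $k\le\bar m$**.

## 5 Discussion

The generic inefficiency of causal fairness constraints does not require stakeholders to share a ranking of applicants. What matters is whether their disagreement has fewer dimensions than the criterion has equations. With two groups and a binary outcome, the critical number of stakeholders is one for counterfactual predictive parity, two for counterfactual equalized odds, and four for principal fairness with a single stratum. For counterfactual fairness it is infinite.

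Our results do not say how large the available improvement is, and they assume atomless covariates. They also concern stakeholders who value the consequences of decisions. Someone who values a fairness criterion for its own sake lies outside the model.

## References

Anderson, R. M. and Zame, W. R. (2001). Genericity with infinitely many parameters. *Advances in Theoretical Economics* 1(1).

Chiappa, S. (2019). Path-specific counterfactual fairness. *AAAI*.

Cohn, D. L. (2013). *Measure Theory*, 2nd ed. Birkhäuser.

Corbett-Davies, S., Gaebler, J. D., Nilforoshan, H., Shroff, R. and Goel, S. (2023). The measure and mismeasure of fairness. *JMLR* 24(312).

Coston, A., Mishler, A., Kennedy, E. H. and Chouldechova, A. (2020). Counterfactual risk assessments, evaluation, and fairness. *FAT\**.

Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*. North-Holland.

Hardt, M., Price, E. and Srebro, N. (2016). Equality of opportunity in supervised learning. *NeurIPS*.

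Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27.

Imai, K. and Jiang, Z. (2020). Principal fairness for human and algorithmic decision-making. arXiv:2005.10400.

Kusner, M., Loftus, J., Russell, C. and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.

Liang, A., Lu, J. and Mu, X. (2021). Algorithmic design: fairness versus accuracy. arXiv:2112.09975.

Matoušková, E. (1998). The Banach–Saks property and Haar null sets. *Comment. Math. Univ. Carolin.* 39.

Nabi, R. and Shpitser, I. (2018). Fair inference on outcomes. *AAAI*.

Nilforoshan, H., Gaebler, J. D., Shroff, R. and Goel, S. (2022). Causal conceptions of fairness and their consequences. *ICML*; arXiv:2207.05302.

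Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65.

Wenocur, R. S. and Dudley, R. M. (1981). Some special Vapnik–Chervonenkis classes. *Discrete Math.* 33.

Wilms, M. and Heitz, C. (2026). Fairness vs performance: characterizing the Pareto frontier of algorithmic decision systems. *FAccT*; arXiv:2605.10604.

## Appendix A. Proof of Proposition 1

Let $d$ be feasible and undominated.

**Part 1.** Call the payoffs $u_1,\dots,u_k$. As $d'$ ranges over feasible policies, the vectors $(\mathbb E[(d'-d)u_i])_{i\le k}$ form a convex set that contains $0$ and misses the open positive orthant. By separation, $d$ maximizes $\mathbb E[d'r]$ among feasible $d'$, where $r$ is the conditional mean given $X$ of some convex combination of the $u_i$.

Let $t=\inf\{s\ge0:\Pr(r>s)\le b\}$. There is a feasible $d^*$ that equals $1$ on $\{r>t\}$, equals $0$ on $\{r<t\}$, and satisfies $t(\mathbb E[d^*]-b)=0$. Then

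$$0\le\mathbb E[(d-d^*)r]=\mathbb E[(d-d^*)(r-t)]+t(\mathbb E[d]-b).$$

The integrand $(d-d^*)(r-t)$ and the last term are both nonpositive, so both vanish. These are the two conditions of Definition 2.

**Part 2.** Suppose that, within some group and for some $s$, both $\{d>0,r<s\}$ and $\{d<1,r>s\}$ have positive probability. Moving a small amount of admission mass from the first set to the second preserves feasibility and strictly benefits every stakeholder, a contradiction. Thus, within each group, $d$ is almost surely a threshold rule in $r$. The thresholds can be taken finite because $r$ is bounded.

If $\mathbb E[d]=b$, choose $\theta$ to match these $g$ thresholds. If $\mathbb E[d]<b$, then $d=1$ on $\{r>0\}$ and $d=0$ on $\{r<0\}$ almost surely, since otherwise a small change on one of these sets would benefit everyone. In that case take $\theta=0$. ∎

## Appendix B. Shyness and the Proof of Theorem 1

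Section B.1 collects general tools. Section B.2 discards a shy set of irregular distributions. Section B.3 constructs the perturbations, and Section B.4 shows that they rarely permit a fair undominated policy. Section B.5 derives the corollaries.

### B.1 Preliminaries

Let $\mathbb K$ be the Banach space of finite signed measures on the relevant state space, with the total variation norm $\|\cdot\|$.

A universally measurable set $E\subseteq\mathbf Q$ is *shy in $\mathbf Q$* if the following holds for each $c\in\mathbf Q$, each $\delta\in(0,1]$, and each neighborhood of $c$. There is a Radon probability measure that vanishes on every translate of $E$, and whose support is a compact subset of both that neighborhood and $(1-\delta)c+\delta\mathbf Q$. Subsets of shy sets are also called shy. Countable unions of shy sets are shy, and shy sets have empty relative interior (Anderson and Zame, 2001).

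The next lemma is a relative version of a criterion of Matoušková (1998).

**Lemma B.1.** *Let $E\subseteq\mathbf Q$ be universally measurable. Suppose that for all $\delta,\varepsilon\in(0,1]$ there is a random element $\xi$ of a compact subset of $\mathbf Q$ such that $\Pr(\zeta+\delta\xi\in E)\le\varepsilon$ for every $\zeta\in\mathbb K$. Then $E$ is shy in $\mathbf Q$.*

*Proof.* Fix $c$ and $\delta$. Shrinking $\delta$, we may assume that $(1-\delta)c+\delta\mathbf Q$ lies in the given neighborhood. Choose independent $\xi_j$, $j\ge1$, for the parameters $(2^{-j}\delta,1/j)$, and put $\xi=\sum_j2^{-j}\xi_j$.

The possible values of $\xi$ lie in a continuous image of a product of compact sets. This image lies in $\mathbf Q$ because $\mathbf Q$ is closed and convex. Conditioning on all summands except the $j$th shows that $(1-\delta)c+\delta\xi$ belongs to any given translate of $E$ with probability at most $1/j$. Since $j$ is arbitrary, its law is the required measure. ∎

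**Lemma B.2.** *Let $f_\theta$ be real functions on $\mathcal X$ that depend affinely on $\theta\in\mathbb R^q$, and let $\kappa$ be a measure of mass at most $2g$. For $0<\varepsilon\le1$, the rules $\mathbb 1_{f_\theta>0}$ can be divided into at most $C\varepsilon^{-q}$ classes so that any two rules in a class differ on a set of $\kappa$-measure at most $\varepsilon$. The constant $C$ depends only on $q$ and $g$.*

*Proof.* These rules have VC dimension at most $q$ (Wenocur and Dudley, 1981). By Haussler (1995), under any probability measure, a subfamily whose members pairwise differ with probability at least $\varepsilon'\le1$ has at most $e(q+1)(2e/\varepsilon')^q$ elements. If $\kappa\ne0$, normalize it, take a maximal such subfamily for $\varepsilon'=\varepsilon/(4g)$, and assign each rule to a nearest member. ∎

**Measurability.** Write $\tau_{\theta,\mu}=\mathbb 1_{r_{\theta,\mu}>0}$, and equip $\mathbf Q$ with the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(B)$. Densities of measurably parameterized finite measures on a standard Borel space have jointly measurable versions (Dellacherie and Meyer, 1982, V.58). This applies to $r_{\theta,\mu}$ and to the conditional probabilities in the fairness criteria. Conditions such as "$\tau_{\theta,\mu}$ is fair under $\mu$" therefore define product-measurable sets of pairs $(\mu,\theta)$.

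The projection of a product-measurable set along a Polish factor is universally measurable (Cohn, 2013, Section 8.4). Every set to which we apply Lemma B.1 is such a projection.

### B.2 Typical Distributions

Call $\mu\in\mathbf Q$ *typical* if $\rho\ll\mu$ and $\mu(r_{\theta,\mu}(X)=0)=0$ for all $\theta\in\Lambda\times\mathbb R$.

**Lemma B.3.** *Almost every $\mu\in\mathbf Q$ is typical.*

*Proof.* For the first property we adapt an argument of Nilforoshan et al. (2022). Choose $\chi:\mathcal X\to\{-1,1\}$ with $\rho_X$-mean zero, and let $\xi=(1+\beta\chi)\rho$ with $\beta$ uniform on $[-1,1]$. Given $\zeta$, let $f$ be the density of its absolutely continuous part with respect to $\rho$. If $\zeta+\delta\xi\in\mathbf Q$ does not dominate $\rho$, then $\{f+\delta+\delta\beta\chi=0\}$ has positive $\rho$-measure. These sets are disjoint for distinct $\beta$, so only countably many $\beta$ qualify. Lemma B.1 applies.

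For covariate payoffs, the second property follows directly from regularity and admissibility. Otherwise we are in case (M1), with $\rho=\rho_X\otimes\sigma$. Say that $x$ is *tied at $\theta$* under $\mu=f_\mu\rho$ if

$$v_\theta(x,\cdot)\ne0\text{ in }L^2(\sigma)\qquad\text{and}\qquad\int v_\theta(x,s)f_\mu(x,s)\,\sigma(ds)=0.$$

For $\eta>0$, let $E_\eta$ be the set of $\mu$ for which, at some $\theta\in\mathbb R^{p+1}$, the tied points have $\rho_X$-measure at least $\eta$. By regularity, it suffices to show that each $E_\eta$ is shy.

Put $\mathbf v=(v_0,\dots,v_p,1)$, so that $v_\theta=(1,\lambda,-t)\cdot\mathbf v$. Partition $\mathcal X$ into sets $H_1,\dots,H_N$ of equal $\rho_X$-measure. Draw $\beta_2,\dots,\beta_N$ independently and uniformly from an open ball about $0$ in $\mathbb R^{p+2}$, small enough that $|\beta_i\cdot\mathbf v|\le1$. Let $\xi$ have density $(1+\beta_i\cdot\mathbf v)/2$ over $H_i$ for $i\ge2$. Over $H_1$, give it the constant density that makes its total mass one.

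We need only consider translates $\zeta=f\rho$. For almost every $x\in H_i$ with $i\ge2$, the tie equation under $\zeta+\delta\xi$ is a polynomial equation in $(\theta,\beta_i)$. Its derivative with respect to $\beta_i$ in the direction $(1,\lambda,-t)$ is

$$\tfrac{\delta}{2}\,\|v_\theta(x,\cdot)\|^2_{L^2(\sigma)},$$

which is positive at a tie.

Now fix $p+2$ such points in distinct cells among $H_2,\dots,H_N$. Their tie equations have independent differentials. The pairs $(\theta,\beta)$ at which all of them are tied therefore form a manifold of dimension $(p+1)+\dim\beta-(p+2)=\dim\beta-1$. Its projection to $\beta$ is Lebesgue null.

Let $\phi(\beta)$ be the probability that $p+2$ independent draws from $\rho_X$ are all tied at some common $\theta$. The draws fail to lie in distinct cells among $H_2,\dots,H_N$ with probability at most $(p+2)^2/N$. Fubini's theorem thus gives $\mathbb E[\phi(\beta)]\le(p+2)^2/N$. If $\zeta+\delta\xi\in E_\eta$, then $\phi(\beta)\ge\eta^{p+2}$. Hence

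$$\Pr(\zeta+\delta\xi\in E_\eta)\le\frac{(p+2)^2}{N\eta^{p+2}}$$

uniformly in $\zeta$. Taking $N$ large, Lemma B.1 applies. ∎

We will use the following consequence.

> **(E)** If $\mu$ is typical and $\theta\in\Lambda\times\mathbb R$, then the laws listed in (M2), with $r_{\theta,\mu}$ in place of $v_\theta$, have the same null sets under $\mu$ and under $\rho$.

Under (M2), this follows from $\rho\ll\mu$. Under (M1), the measures $\mu$ and $\rho$ are themselves equivalent. The latter fact also shows that, for path-specific fairness, typical distributions in (M1) have overlap.

### B.3 Constructing the Perturbations

Call $(\mu_0,\theta_0)\in\mathbf Q\times(\Lambda\times\mathbb R)$ a *bad pair* if $\mu_0$ is typical, the policy $\tau_0=\tau_{\theta_0,\mu_0}$ is feasible and fair, $m(\tau_0)>p$, and at least one of the following holds.

- *Binding type:* $\mathbb E_{\mu_0}[\tau_0]=b$. For this type put $q=p+1$.
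- *Zero type:* the last coordinate of $\theta_0$ is zero. For this type put $q=p$.

Fix a bad pair and one of its types, and write $r_0=r_{\theta_0,\mu_0}$. For $\gamma>0$ set

$$G_1=\{r_0>3\gamma\},\qquad G_0=\{r_0<-3\gamma\},\qquad\tau^*=\mathbb 1_{G_1}.$$

As $\gamma\downarrow0$, the set $G_0\cup G_1$ increases to a set of full $\rho_X$-measure.

For a signed measure $\zeta$ and a deterministic policy $\tau$, let $R(\zeta,\tau)$ be the image of $\zeta$ under $(A,W,S,\tau(X))$. For path-specific fairness, use $(W,\tau(X),(\tau(X_a))_a)$ instead. We denote the decision coordinates by $D$ and $D_a$. The map $R$ is linear in $\zeta$.

**Lemma B.4.** *There exist $\gamma>0$, distributions $\nu_1,\dots,\nu_L\in\mathbf P(\rho)$, and a subspace $V\subseteq\{\beta\in\mathbb R^L:\sum_\ell\beta_\ell=0\}$ with $\dim V>q$, such that the following hold.*

*(a) Under each $\nu_\ell$, the covariates $X$, and the $X_a$ if present, lie in $G_0\cup G_1$.*

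*(b) For each $N\ge1$, there is a partition $H_1,\dots,H_N$ of $\mathcal X$ with $\nu_\ell(X\in H_i)=1/N$ for all $\ell,i$, for which (c) holds. For path-specific fairness we assert this only for $N=1$.*

*(c) Put $\nu_\ell^i=\nu_\ell(\cdot\mid X\in H_i)$. Suppose $\mu,\mu'\in\mathbf Q$ satisfy $\mu-\mu'=\sum_\ell\beta_\ell\nu^i_\ell$ for some $i$ and $\beta\in V$. Suppose the deterministic policies $\tau,\tau'$ are fair under $\mu,\mu'$ respectively, and, for the binding type, that $\mathbb E_\mu[\tau]=\mathbb E_{\mu'}[\tau']=b$. Then*

$$\|\beta\|_\infty\le7\Delta,\qquad\text{where }\Delta=\|R(\mu,\tau)-R(\mu',\tau')-R(\mu-\mu',\tau^*)\|.$$

*Proof.* We treat the criteria in turn.

**Counterfactual equalized odds and conditional principal fairness.** Both criteria say that $D\perp A\mid W,S$, and for both $m(\tau_0)=(g-1)nJ(\tau_0)$. Let $\mathcal W^*=\{w:0<\mathbb E_{\mu_0}[\tau_0\mid W=w]<1\}$. We first claim that, for all $a\in\mathcal A$ and $e\in\{0,1\}$,

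$$\rho(A=a,\tau_0=e\mid W)>0\qquad\rho\text{-a.s. on }\{W\in\mathcal W^*\}. \tag{2}$$

On this event, $\rho(\tau_0=e\mid W)>0$ by (E), and $\rho(A=a\mid W)>0$ by assumption. Since $S$ is independent of $X$ under $\rho$ and $\rho\ll\mu_0$, both $\mu_0(\tau_0=e\mid W,S)$ and $\mu_0(A=a\mid W,S)$ are $\rho$-a.s. positive there. By fairness, their product is $\mu_0(A=a,\tau_0=e\mid W,S)$. Consequently, every $B\subseteq\mathcal W^*$ with $\rho(W\in B)>0$ has $\mu_0(A=a,\tau_0=e,W\in B)>0$. By (E) the same is true under $\rho$, which proves (2).

It follows that the sets

$$\mathcal W_\gamma=\{w\in\mathcal W^*:\rho(A=a,X\in G_e\mid W=w)>0\text{ for all }a,e\}$$

increase to $\mathcal W^*$, up to a null set, as $\gamma\downarrow0$.

Let $\kappa$ be the $\rho$-law of $W$ restricted to $\mathcal W^*$. By (E), $\#\kappa=J(\tau_0)$. If $\kappa$ has a nonzero atomless part, then for small $\gamma$ this part charges $\mathcal W_\gamma$, and we can restrict it to arbitrarily many disjoint subsets of $\mathcal W_\gamma$ of positive measure. Otherwise, any prescribed finite set of atoms of $\kappa$ lies in $\mathcal W_\gamma$ for small $\gamma$.

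Normalize these pieces of $\kappa$, and pair them with normalized restrictions of $\sigma$ to disjoint sets. Since $m(\tau_0)>p$, we obtain probability measures $\kappa_j\otimes\sigma_j$, $j=1,\dots,h$, carried by disjoint sets $B_j\subseteq\mathcal W_\gamma\times\mathcal S$, with $(g-1)h>p$. The $\kappa_j$ are either all atomless or all point masses.

Define $\nu_{a,j,e}$ by drawing $W\sim\kappa_j$, then $X\sim\rho_X(\cdot\mid W,A=a,X\in G_e)$, and independently $S\sim\sigma_j$. These measures belong to $\mathbf P(\rho)$. Let $V$ consist of the coefficient vectors of the combinations

$$\sum_{a,j}\beta_{a,j}(\nu_{a,j,1}-\nu_{a,j,0})$$

with $\sum_a\beta_{a,j}=0$ for each $j$. For the binding type, drop this restriction at $j=1$. Then $\dim V$ is $(g-1)h$ for the zero type and $(g-1)h+1$ for the binding type, so $\dim V>q$.

By Lyapunov's convexity theorem, finitely many atomless probability measures admit a common partition into $N$ sets of measure $1/N$. If the $\kappa_j$ are point masses, apply this to the $X$-marginals of the $\nu_{a,j,e}$, which are atomless because $\rho_X$ is. Otherwise apply it to the $\kappa_j$ and pull the partition back by $\omega$. In both cases, the law $\pi_j^i$ of $(W,S)$ under $\nu^i_{a,j,e}$ is carried by $B_j$ and does not depend on $a$ or $e$.

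In (c), the distributions $\mu$ and $\mu'$ therefore give $(A,W,S)$ the same law. Let $P_a(w,s)\in[0,1]$ be their common conditional probability of $A=a$ given $(W,S)=(w,s)$. By fairness, the function

$$D\,\mathbb 1_{B_j}(W,S)\,\bigl(\mathbb 1_{A=a}-P_a(W,S)\bigr)$$

integrates to zero against both $R(\mu,\tau)$ and $R(\mu',\tau')$. It is bounded by one in absolute value. Integrating it against $R(\mu-\mu',\tau^*)$ thus gives

$$\Bigl|\beta_{a,j}-\Bigl(\int P_a\,d\pi_j^i\Bigr)\sum_{a'}\beta_{a',j}\Bigr|\le\Delta.$$

The inner sum vanishes, except possibly at $j=1$ for the binding type. There, integrating $D$ gives $|\sum_{a'}\beta_{a',1}|\le\Delta$. Hence $|\beta_{a,j}|\le2\Delta$ for all $a,j$.

**Counterfactual predictive parity.** Let $\mathcal A_0$ be the set of groups in which $\tau_0$ rejects with positive probability. Partition $\mathcal S$ into sets $\mathcal S_1,\dots,\mathcal S_h$ of positive $\sigma$-measure with $(|\mathcal A_0|-1)(h-1)>p$. By (E), for small $\gamma$ we can define

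$$\nu_{a,j}=\rho_X(\cdot\mid A=a,X\in G_0)\otimes\sigma(\cdot\mid\mathcal S_j),\qquad a\in\mathcal A_0.$$

Let $V$ consist of the coefficient matrices with zero row and column sums. For the binding type, also define $\nu_*=\rho_X(\cdot\mid G_1)\otimes\sigma$, and add the direction $\nu_*-\nu_{a_0,1}$ for one $a_0\in\mathcal A_0$. Call its coefficient $z$, and put $z=0$ for the zero type. Again $\dim V>q$. Lyapunov's theorem, applied to the $X$-marginals, supplies the partitions.

In (c), let $T_{aj}=\mu(\tau=0,A=a,S\in\mathcal S_j)$ for all $a\in\mathcal A$, and define $T'$ likewise. For the binding type, integrating $D$ gives $|z|\le\Delta$. Each row sum, each column sum, and the total of $T$ therefore differs from its counterpart in $T'$ by at most $2\Delta$.

Fairness gives $T_{aj}=T_{a\cdot}T_{\cdot j}/T_{\cdot\cdot}$, read as zero if the total is zero, and similarly for $T'$. The function $xy/w$ has partial derivatives bounded by one on the convex set $\{0\le x,y\le w\}$. Hence $|T_{aj}-T'_{aj}|\le6\Delta$. The coefficient of $\nu^i_{a,j}$ differs from $T_{aj}-T'_{aj}$ by at most $\Delta$, which proves (c).

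**Path-specific fairness.** Since $m(\tau_0)>0$ and $\tau_0$ is feasible and fair,

$$0<\mathbb E_{\mu_0}[\tau_0(X_a)]=\mathbb E_{\mu_0}[\tau_0(X)]<1\qquad\text{for all }a.$$

The $\rho$-law of $X_a$ is equivalent to $\rho_a$. By (E), for small $\gamma$, both $G_0$ and $G_1$ are therefore charged by $\rho_X$ and by every $\rho_a$.

For each $a$, choose finitely many disjoint sets $\mathcal W_{a,j}$ with $\rho(W\in\mathcal W_{a,j},A\ne a)>0$, so that there are more than $p$ pairs $(a,j)$ in total. For small $\gamma$, each of these events meets $\{X\in G_0\cup G_1\}$ in positive measure. Define $\nu_{a,j,e}$ by the independent draws

$$X\sim\rho_X(\cdot\mid W\in\mathcal W_{a,j},\,A\ne a,\,X\in G_0\cup G_1),\qquad X_a\sim\rho_a(\cdot\mid G_e),$$

and $X_{a'}\sim\rho_{a'}(\cdot\mid G_0)$ for $a'\notin\{a,A\}$. Define $\nu_{*,e}$ by drawing $X\sim\rho_X(\cdot\mid G_e)$ and $X_a\sim\rho_a(\cdot\mid G_e)$ for $a\ne A$.

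Let $V$ be spanned by the coefficient vectors of the differences $\nu_{a,j,1}-\nu_{a,j,0}$, together with that of $\nu_{*,1}-\nu_{*,0}$ for the binding type. Then $\dim V>q$.

The function $(D_a-D)\mathbb 1_{W\in\mathcal W_{a,j}}$ integrates to zero for a fair policy. Under $\tau^*$, it integrates to one against the difference indexed by $(a,j)$, and to zero against the other differences. Similarly, $D$ integrates to one against $\nu_{*,1}-\nu_{*,0}$ and to zero against the others. Hence $\|\beta\|_\infty\le\Delta$. ∎

### B.4 Proof of Theorem 1

**Reduction to a local statement.** Suppose the conclusion fails at a typical $\mu$, for a policy $d$. Take $\theta$ as in Definition 2. Since $\mu$ has no ties, $d(X)=\tau_{\theta,\mu}(X)$ almost surely. For path-specific fairness, overlap gives the same identity at each $X_a$. Thus $(\mu,\theta)$ is a bad pair.

Fix a type. For a set $\Theta$ of parameters, let $E(\Theta)$ be the set of $\mu\in\mathbf Q$ for which there is a $\theta\in\Theta$ such that $\tau_{\theta,\mu}$ is fair and the condition defining that type holds. We show that, for each bad pair $(\mu_0,\theta_0)$ of that type, $E(\Theta_0)$ is shy for some open ball $\Theta_0$ about $\theta_0$. By the Lindelöf property, countably many such balls cover all parameters occurring in bad pairs of that type. Together with Lemma B.3, this proves the theorem.

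**Choice of the random perturbation.** Apply Lemma B.4, and put $\bar\nu=L^{-1}\sum_\ell\nu_\ell$. Choose $\Theta_0$ so small that $\|v_\theta-v_{\theta_0}\|_\infty\le\gamma$ on it, and let $M\ge\gamma$ bound $\|v_\theta\|_\infty$ there. Put $\eta=\gamma/(4M)$ and

$$V_0=\{\beta\in V:\|\beta\|_\infty\le\eta/L\}.$$

Fix $\delta,\varepsilon\in(0,1]$. If the frame consists of covariate payoffs, set $N=1$ and $\xi_\beta=\bar\nu+\sum_\ell\beta_\ell\nu_\ell$.

Otherwise we are in case (M1). Set $N=\lceil\varepsilon^{-2}\rceil$, let $K(x,ds)$ be the conditional law of $S$ given $X=x$ under $\mu_0$, and define

$$\xi_\beta=(1-\eta)\,\bar\nu_X\otimes K+\eta\bar\nu+\sum_\ell\beta_\ell\nu_\ell.$$

For $\beta\in V_0$, the last two terms form a nonnegative measure bounded by $2\eta\bar\nu$. The conditional law of $S$ given $X$ under $\xi_\beta$ is therefore a mixture that gives weight at least $1-2\eta$ to $K$. It follows that $|r_{\theta,\xi_\beta}-r_0|\le4\eta M+\gamma=2\gamma$. Hence, for $\theta\in\Theta_0$ and $\xi_\beta$-almost surely,

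$$r_{\theta,\xi_\beta}\ge\gamma\text{ on }G_1,\qquad r_{\theta,\xi_\beta}\le-\gamma\text{ on }G_0. \tag{3}$$

In both cases $\xi_\beta\in\mathbf P(\rho)$ and $\xi_\beta(X\in H_i)=1/N$. Put $\xi_\beta^i=\xi_\beta(\cdot\mid X\in H_i)$. This conditioning preserves (3), and

$$\xi_\beta^i-\xi^i_{\beta'}=\sum_\ell(\beta_\ell-\beta'_\ell)\nu_\ell^i.$$

Let $\xi=\xi^I_\beta$, where $I$ and $\beta$ are independent and uniform on $\{1,\dots,N\}$ and $V_0$. This is a random element of a compact subset of $\mathbf Q$. We will prove that

$$\Pr\bigl(\zeta+\delta\xi\in E(\Theta_0)\bigr)\le C\varepsilon\qquad\text{for all }\zeta\in\mathbb K. \tag{4}$$

Here and below, $C$ may change from line to line and may depend on $\delta$ and the bad pair, but not on $\varepsilon$ or $\zeta$. Lemma B.1 will then complete the proof.

**Separating the perturbation from the population.** We may assume $\|\zeta\|\le2$, since otherwise $\zeta+\delta\xi\notin\mathbf Q$. Let $\bar\zeta$ be the $X$-marginal of $|\zeta|$. For path-specific fairness, let it instead be the sum of the $X_a$-marginals of $|\zeta|$. Its mass is at most $2g$, and for any deterministic policies $\tau,\tau'$,

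$$\|R(\zeta,\tau)-R(\zeta,\tau')\|\le2\bar\zeta(\tau\ne\tau'). \tag{5}$$

We claim that there are functions $\hat r_\theta$, affine in $\theta$ and independent of $\beta$, and a set of *good* indices containing $I$ with probability at least $1-2\varepsilon$, with the following property. Write $\hat\tau_\theta=\mathbb 1_{\hat r_\theta>0}$. Whenever $i$ is good, $\theta\in\Theta_0$, and $\mu=\zeta+\delta\xi^i_\beta\in\mathbf Q$,

$$\|R(\mu,\tau_{\theta,\mu})-R(\zeta,\hat\tau_\theta)-\delta R(\xi^i_\beta,\tau^*)\|\le C\varepsilon. \tag{6}$$

For covariate payoffs, take $\hat r_\theta=v_\theta$ and call the single index good. The left side of (6) is then zero, because $\mathbb 1_{v_\theta>0}=\tau^*$ on $G_0\cup G_1$.

Otherwise, let $\hat r_\theta$ be the density of the signed measure $B\mapsto\int_{X\in B}v_\theta\,d\zeta$ with respect to $\bar\zeta$, in a version affine in $\theta$. Call $i$ good if $\bar\zeta(H_i)\le\varepsilon$. At most $2/\varepsilon$ indices fail this test, so $I$ is good with probability at least $1-2\varepsilon$.

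Fix a good $i$ and write $\tau=\tau_{\theta,\mu}$. The measures $\mu$ and $\zeta$ agree on $\{X\notin H_i\}$, so $\tau=\hat\tau_\theta$ holds $\bar\zeta$-almost everywhere outside $H_i$. By (5),

$$\|R(\zeta,\tau)-R(\zeta,\hat\tau_\theta)\|\le2\varepsilon.$$

On $F=H_i\cap G_1\cap\{\tau=0\}$ we have $r_{\theta,\mu}\le0$, so (3) gives

$$0\ge\int_{X\in F}v_\theta\,d\mu\ge\delta\gamma\,\xi^i_\beta(X\in F)-M\bar\zeta(F).$$

The symmetric argument applies to $H_i\cap G_0\cap\{\tau=1\}$. Adding the two bounds yields $\delta\,\xi^i_\beta(\tau\ne\tau^*)\le M\varepsilon/\gamma$. This proves (6) with $C=2+2M/\gamma$.

**Counting.** Fix a good $i$. The parameters allowed by our type range over a space of dimension $q$. Use Lemma B.2, with the measure $\bar\zeta$, to divide the corresponding rules $\hat\tau_\theta$ into at most $C\varepsilon^{-q}$ classes.

Suppose $\mu=\zeta+\delta\xi^i_\beta$ and $\mu'=\zeta+\delta\xi^i_{\beta'}$ both lie in $E(\Theta_0)$, with witnesses $\theta,\theta'$ whose rules belong to the same class. By (5) and (6),

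$$\|R(\mu,\tau_{\theta,\mu})-R(\mu',\tau_{\theta',\mu'})-R(\mu-\mu',\tau^*)\|\le C\varepsilon.$$

Lemma B.4(c) now gives $\delta\|\beta-\beta'\|_\infty\le C\varepsilon$.

Thus the set of $\beta\in V_0$ with $\zeta+\delta\xi^i_\beta\in E(\Theta_0)$ is covered by $C\varepsilon^{-q}$ sets of diameter at most $C\varepsilon$. Its probability is at most $C\varepsilon^{\dim V-q}\le C\varepsilon$. Adding the probability that $I$ is not good proves (4). ∎

### B.5 Proofs of the Corollaries

*Proof of Corollary 1.* Use the frame of Proposition 1(2) with $v_0=u$, so that $p=g-1$. The set $\mathbf Q$ is convex and closed, because mixtures and total variation limits preserve absolute continuity.

Consider the countably many events $\{A=a,\ s<u(X)<s'\}$ with $s,s'$ rational. For part 2, intersect them also with the events $\{W=w\}$. For each such event that is charged by some $\mathcal U$-fine law of $X$, choose one such law. Let $\rho_X$ be a mixture of the chosen laws with positive weights. It is $\mathcal U$-fine, hence atomless, and it charges every group, and in part 2 every pair $(a,w)$.

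Take $\rho_a=\rho_X$, and let $\sigma$ be uniform on two points of $\mathcal S$, or on three points for part 4. Then $\mathbf P(\rho)\subseteq\mathbf Q$, the frame is regular, and (M2) holds by the choice of $\rho_X$.

A typical $\mu$ charges $\{u>0\}$, so a policy that admits no one is strongly Pareto dominated. Every other feasible policy has $m(d)=2(g-1)$ in part 1 and $m(d)\ge g$ in part 3. The policies in part 4 have $m(d)=2(g-1)$. Each of these counts exceeds $p$, so Theorem 1 applies.

In part 2, Theorem 1 leaves only policies with $J(d)=0$. These almost surely equal $\mathbb 1_{W\in B}$ for some nonempty proper subset $B$ of $\mathcal W$. For each such $B$, the set $\{\mu:\mu(W\in B)=b\}$ is shy, by Lemma B.1 with $\xi$ uniform on the segment joining $\rho(\cdot\mid W\in B)$ to $\rho(\cdot\mid W\notin B)$. Outside these finitely many sets, a remaining undominated policy leaves part of the budget unused. By the proof of Proposition 1(2), it then equals $\mathbb 1_{u>0}$. ∎

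Boundedness of the utilities is inessential in Corollary 1. With $v_0=\arctan u$, the same proof gives the conclusion for almost every $\mu$, provided that the utilities are integrable under $\mu$.

*Proof of Corollary 2.* Proposition 1(2), with $v_0=Y(1)$, gives a frame of dimension $g-1$ for the family (1). It is regular because $v_\theta(x,1)-v_\theta(x,0)=1$. A feasible policy that admits anyone has $m(d)=2(g-1)$, so Theorem 1 applies under (M1). For typical $\mu$ we have $\mathbb E_\mu[Y(1)]>0$, so a policy that admits no one is strongly Pareto dominated by the constant policy $b$. ∎

## Appendix C. Proof of Theorem 2

We place $\bar m+1$ small populations on the decision boundary, in such a way that tilting the boundary controls their admission rates separately.

**A family of policies.** Write $\mathbf u=(u_1,\dots,u_k)$ and $\lambda^0=(1/k,\dots,1/k)$. Choose $t^0>0$ so that the hyperplane $\{c:\lambda^0\cdot c=t^0\}$ meets $O$. Since $k-1\ge\bar m$, the intersection contains affinely independent points $c_0,\dots,c_{\bar m}$.

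Every affine function on this hyperplane can be written as $c\mapsto\lambda'\cdot c-t'$ with $\sum_i\lambda'_i=0$. Hence there is an affine map $z\mapsto(\lambda(z),t(z))$ on $\mathbb R^{\bar m+1}$ that takes $0$ to $(\lambda^0,t^0)$ and satisfies

$$\sum_j\lambda_j(z)=1,\qquad\lambda(z)\cdot c_i-t(z)=z_i\quad\text{for all }i.$$

Let $\tau_z$ admit $x$ exactly when $\lambda(z)\cdot\mathbf u(x)>t(z)$.

Choose two balls in $O$ whose closures lie strictly on opposite sides of the hyperplane. Choose $\varepsilon$ so small that, on the cube $[-\varepsilon,\varepsilon]^{\bar m+1}$, the weights $\lambda_j(z)$ and the threshold $t(z)$ are positive, and the decisions on these balls do not change. Call covariates *sure admits* or *sure rejects* if $\mathbf u(x)$ lies in the corresponding ball.

Next, choose a ball in $O$ about each $c_i$, small enough that it is wholly admitted on the face $z_i=\varepsilon$ and wholly rejected on the face $z_i=-\varepsilon$. Call the corresponding covariates *marginal of type $i$*. By general position, each of these kinds of covariate has positive $\rho_X$-measure in every group and stratum.

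**A base distribution.** We now construct $\mu_0\in\mathbf P(\rho)$ and a vector $F_\mu(z)\in\mathbb R^{\bar m+1}$. For $\mu$ near $\mu_0$, the equation $F_\mu(z)=0$ will say that $\tau_z$ is fair and that $\mathbb E_\mu[\tau_z]=b$. Each marginal type is used in one component of $\mu_0$, and $\varphi_i(z)$ denotes the admitted fraction of the marginal covariates in that component. We will have

$$F_{\mu_0}(z)=\Psi\bigl(\varphi(z)-\tfrac12\mathbf 1\bigr) \tag{7}$$

for an invertible linear map $\Psi$. One coordinate of $F_\mu$ is always $\mathbb E_\mu[\tau_z]-b$.

For the first three criteria, give equal mass to all cells $(a,c)$, where $c\in\mathcal W\times\mathcal S$. We will mark $\bar m+1$ cells. In each marked cell, a fraction $\eta<\min(b,1-b)$ of applicants are marginal, of a type reserved for that cell. All other applicants are sure admits or sure rejects, in proportions that make every cell's admission rate $b$ when all $\varphi_i=1/2$. Fix a cell $(a_*,c_*)$.

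*Counterfactual equalized odds and conditional principal fairness.* Mark all cells with $a\ne a_*$, and also the cell $(a_*,c_*)$. The remaining coordinates of $F_\mu$ are

$$\mu(\tau_z=1\mid a,c)-\mu(\tau_z=1\mid a_*,c),\qquad a\ne a_*.$$

Then (7) holds. A vector in the kernel of $\Psi$ vanishes outside the column $c_*$ and is constant on that column. The budget coordinate forces this constant to be zero.

*Counterfactual predictive parity.* Mark all cells with $a\ne a_*$ and $c\ne c_*$, and one further cell $(a',c_*)$ with $a'\ne a_*$. Let $T_{ac}$ be the rejected mass in cell $(a,c)$. The remaining coordinates of $F_\mu$ are

$$T_{ac}T_{a_*c_*}-T_{ac_*}T_{a_*c},\qquad a\ne a_*,\ c\ne c_*.$$

When $T_{a_*c_*}>0$, they vanish exactly when $T$ has rank one, which is the fairness condition. Under $\mu_0$, the entries in row $a_*$ are equal, positive and independent of $z$, so (7) holds. A vector in the kernel of $\Psi$ vanishes outside row $a'$ and is constant on that row. Again the budget coordinate forces it to be zero.

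*Path-specific fairness.* The remaining coordinates of $F_\mu$ are $\mathbb E_\mu[(\tau_z(X_a)-\tau_z(X))\mathbb 1_{W=w}]$. Index the marginal types by $0$ and the pairs $(a,w)$. Let $\mu_0$ be a mixture of the following components, for a small $\eta>0$. In each of them, $X_a$ is drawn from group $a$, and the covariates are drawn independently from restrictions of $\rho_X$ once their kinds are specified.

- For each $(a,w)$, a component of weight $\eta$ has $W=w$, $A\ne a$, and $X_a$ marginal of type $(a,w)$. A fair coin makes the other covariates, including $X$, all sure admits or all sure rejects.
- One component of weight $\eta$ has $X$ marginal of type $0$, in a fixed group and stratum. A fair coin makes the other covariates all sure admits or all sure rejects.
- In the remaining mass, all covariates are sure admits or all are sure rejects. The proportions make the overall admission rate $b$ when $\varphi_0=1/2$.

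The budget coordinate is then $\eta(\varphi_0-\frac12)$. The coordinate $(a,w)$ is $\eta(\varphi_{a,w}-\frac12)$ plus a multiple of $\varphi_0-\frac12$. So (7) holds with $\Psi$ triangular and invertible.

**Stability.** By regularity and admissibility, no $\mu\in\mathbf Q$ has ties, so $F_\mu$ is continuous in $z$ for $\mu$ near $\mu_0$. Moreover, $F_\mu\to F_{\mu_0}$ uniformly on the cube as $\|\mu-\mu_0\|\to0$. By (7), for all $\mu$ near $\mu_0$, the $i$th coordinate of $\Psi^{-1}F_\mu$ is positive on the face $z_i=\varepsilon$ and negative on the face $z_i=-\varepsilon$. The Poincaré–Miranda theorem states that a continuous map of a cube with these boundary signs has a zero.

At that zero, $\tau_z$ is fair and spends exactly the budget. It has $m(\tau_z)=\bar m$, because the sure admits and sure rejects retain positive mass. Finally, it applies a positive threshold to $\lambda(z)\cdot\mathbf u$, so it maximizes this strictly positive combination among feasible policies. ∎

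## Appendix D. Two Counterexamples

Both examples below have $\mathcal U=\{u\}$ and satisfy the stated hypotheses of Theorem 1 of Nilforoshan et al. (2022). They show that the qualifications in parts 2 and 3 of Corollary 1 cannot be dropped.

**Conditional principal fairness.** Let $\mathcal X=\mathcal A\times([-2,-1]\cup[1,2])$, let $u$ be the second coordinate, and let $W=\operatorname{sign}u(X)$. The policy $\mathbb 1_{W=1}$ is fair because it is a function of $W$. It is feasible and optimal whenever $\mu(W=1)<b$. This condition defines a nonempty relatively open set of $\mathcal U$-fine distributions, which is not shy.

**Path-specific fairness without overlap.** Let $\mathcal A=\mathcal W=\{0,1\}$ and $\mathcal X=\mathcal A\times\mathcal W\times[1,2]\times[0,1]$. Let $u$ be the third coordinate, and call the fourth coordinate a *label*. Take $\mathbf Q$ as in Corollary 1. For $\ell\in(0,1]$, define $\mu_\ell\in\mathbf Q$ by

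$$X=(A,W,T,0),\qquad X_{1-A}=(1-A,W,T',\ell),$$

where $A,W,T,T'$ are independent and uniform.

Let $\mathbf C\subseteq\mathbf Q$ be compact. Since $\mathbf C$ is separable, only countably many labels occur with positive probability for some $X_a$ under some member of $\mathbf C$. Choose $\ell>0$ outside this countable set, and consider $\mu=(1-\delta)\mu_\ell+\delta\nu$ with $\nu\in\mathbf C$.

Away from the label $\ell$, let $d$ be the threshold rule in $u$ that spends exactly the budget. At the label $\ell$, let $d$ equal a constant $c_{a,w}$ on each group and stratum. Actual applicants almost never have this label, so $d$ is optimal whatever the constants are. The fairness equations read

$$\tfrac{1-\delta}{4}(c_{a,w}-b')+\delta e_{a,w}=0,$$

where $b'=\mathbb E_{\mu_\ell}[d(X)]$ satisfies $|b'-b|\le\delta$, and $|e_{a,w}|\le1$. Neither $b'$ nor $e_{a,w}$ depends on the constants. For $\delta$ sufficiently small, depending only on $b$, the equations have solutions in $[0,1]$.

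Thus, for this $\delta$ and any $c\in\mathbf Q$, every compact subset of $(1-\delta)c+\delta\mathbf Q$ has a translate consisting entirely of distributions with a fair optimal policy. By the definition in Section B.1, the set of such distributions is not shy.
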